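# Diffusion Scores Are Exponentially Hard under Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin Monte Carlo samples a smooth density efficiently when the density satisfies a Poincaré inequality. Diffusion samplers instead need the scores of its Gaussian convolutions. We show that isoperimetry does not make these scores computable. We construct densities on $\mathbb R^d$ with an $O(1)$-Lipschitz log-gradient and Poincaré constant $O(\log d)$ whose score, at a constant noise level, cannot be estimated appreciably better than by the zero function without $\exp(\Omega(d/\log d))$ resources. The estimator may query the potential adaptively, draw exact samples, and read advice computed from the target in unlimited time. The bound therefore covers networks that call the gradient of the potential, however they are trained, and it uses no complexity assumption. Poincaré constant $O(\log\log d)$ already forces a superpolynomial cost. The same densities also defeat autoregressive sampling.

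## 1 Introduction

Diffusion sampling generates a draw from a density $\pi\propto e^{-V}$ by reversing the heat flow $\pi_t=\pi*\mathcal N(0,t\,\mathrm{Id})$. The reversal is driven by the scores $\nabla\log\pi_t$, which must be computed from $V$ or learned from data. When $V$ is smooth and convex, each score is given by the mean of a log-concave posterior and can be estimated efficiently. For Langevin Monte Carlo, convexity can be relaxed to a Poincaré or log-Sobolev inequality (Vempala and Wibisono, 2019; Chewi et al., 2022). We study whether the same relaxation is possible for diffusion scores.

**Related Work.** Reverse diffusion Monte Carlo estimates scores by posterior sampling (Huang et al., 2024a). Known general guarantees are exponential in the dimension (He et al., 2024), or assume Lipschitz scores along the whole flow (Huang et al., 2024b). Neural samplers fit the drift by a network that has access to $\nabla V$ (Zhang and Chen, 2022; Vargas et al., 2023). Query lower bounds for multimodal targets (Ge et al., 2018) apply to these methods, but those targets are hard for every sampler. Xun and Price (2026) bound the number of calls to a score oracle that is already available.

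Two works are closest to ours. Ghio et al. (2024) use statistical physics to predict spin-glass regimes in which Langevin dynamics succeeds and diffusion and autoregressive samplers fail. Montanari and Vu (2025) ask whether every distribution that is easy to sample can also be sampled by a diffusion. They give negative evidence, conditional on an information–computation gap for sparse matrices. Under cryptographic assumptions, it is hard to estimate scores from samples alone (Song, 2024; Chewi et al., 2025) and to sample posteriors given scores (Gupta et al., 2024). These results leave open whether scores can be provably hard when the potential is available and Langevin dynamics provably mixes.

We settle this question in the oracle model. Our target is a thin tube around a randomly embedded flat torus. Langevin dynamics moves along the tube and mixes rapidly. A denoiser must instead find its way back to the tube from a point at which the potential gives no indication of where the tube is.

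**Contributions.** (1) We prove an $\exp(\Omega(d/\log d))$ lower bound for score estimation at smoothness $O(1)$ and Poincaré constant $O(\log d)$. It becomes $\exp(\Omega_\epsilon(d))$ at Poincaré constant $d^{\epsilon}$. (2) The bound holds against queries, samples and arbitrary preprocessing together, at a noise level within a constant factor of the smallest possible. (3) We prove the same bound for completing a sample from half of its coordinates. (4) We show that the cost is at least doubly exponential in the Poincaré condition number, until that number reaches order $\log d$.

## 2 Methodology

The construction has three parts. A lattice gives a torus with a large volume and a large spectral gap. A Gaussian field with short-range dependence embeds the torus, so that exploring one region reveals nothing about most others. Finally, a Gaussian background hides the tube from distant queries, and one extra coordinate joins the two pieces without creating a bottleneck.

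### 2.1 Oracle Model and Gaussian Smoothing

A target $\pi\propto e^{-V}$ is *$L$-smooth* if $\nabla V$ is $L$-Lipschitz. Its Poincaré and log-Sobolev constants are the least $C_{\rm P}$ and $C_{\rm LS}$ such that, for all smooth $f$,
$$
\operatorname{Var}_\pi f\le C_{\rm P}\,\mathbb E_\pi|\nabla f|^2,\qquad \operatorname{Ent}_\pi f^2\le 2C_{\rm LS}\,\mathbb E_\pi|\nabla f|^2 .
$$

Let $X\sim\pi$ and $Y_t=X+\sqrt t\,W$, where $W$ is an independent standard Gaussian. Write $s_t=\nabla\log\pi_t$ and $\operatorname{mmse}(t)=\mathbb E|X-\mathbb E[X\mid Y_t]|^2$.

An *estimator with budget $Q$* is a measurable randomized procedure that receives an observation of $X$, such as $Y_t$. It may use:

- $Q$ adaptive queries, each returning $V$ and $\nabla V$ exactly at a point of its choice;
- $Q$ independent exact samples from $\pi$;
- $Q$ bits of advice, which are an arbitrary measurable function of $V$.

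Computation is free. The advice can hold the weights of a trained network, or the normalizing constant to exponentially many digits.

A score estimate $\hat s$ defines a denoiser $\hat X=Y_t+t\hat s$. Tweedie's formula $\mathbb E[X\mid Y_t]=Y_t+ts_t(Y_t)$ and orthogonality give
$$
t^2\,\mathbb E|\hat s-s_t(Y_t)|^2=\mathbb E|\hat X-X|^2-\operatorname{mmse}(t).\tag{1}
$$
In particular, the trivial estimate $\hat s=0$ has error at most $d/t$.

### 2.2 A Rapidly Mixing Torus and Its Embedding

Fix a large constant $A$, a large dimension $d$, and $q\in[100,\sqrt d]$. Put $n=d-1$ and $R=A\sqrt n$. Let $m$ be the largest integer with $Am\log m\le n$. Appendix A.1 gives the order in which constants are chosen.

**Lemma 1 (Torus).** *There is a lattice $\Lambda\supset q\mathbb Z^m$ with $\Lambda\cap(-3,3)^m=\{0\}$ such that $\mathbb T=\mathbb R^m/\Lambda$ has volume at least $(q/3)^m$, and the uniform distribution on $\mathbb T$ has Poincaré constant at most $q^2/m$.*

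Fix a smooth even $\psi\ge0$ supported in $[-\frac12,\frac12]$ with $\int\psi^2=1$. Let $K$ be the $\Lambda$-periodization of $\prod_{j}(\psi*\psi)(\theta_j)$. The translates have disjoint supports. Hence $K(0)=1$, and $K$ vanishes outside the image of $[-1,1]^m$.

Let $F:\mathbb T\to\mathbb R^n$ have independent centered Gaussian coordinates with covariance $A^2K(\theta-\theta')$. Write $F_J$ for its coordinates in $J=\{1,\dots,\lfloor n/2\rfloor\}$, and $\operatorname{dist}$ for the Euclidean distance on $\mathbb T$.

**Lemma 2 (Embedding).** *There are absolute constants $c,c_0,C_0>0$ such that the following event $\mathcal G$ has probability at least $1-e^{-cn}$. For all $\theta,\theta'\in\mathbb T$,*
$$
\|D^jF(\theta)\|\le C_0R\quad(j=0,1,2),\qquad
|F_J(\theta)-F_J(\theta')|\ge c_0R\min\{1,\operatorname{dist}(\theta,\theta')\}.\tag{2}
$$

Appendices A.2 and A.3 prove the two lemmas. The embedding stretches lengths by order $R$. The embedded torus therefore has Poincaré constant of order at most $R^2q^2/m=O(q^2\log d)$.

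### 2.3 The Target Density

Set $r=20(C_0+1)\sqrt{An}$, so that $\sqrt n\ll r\ll R$. Define the truncated Gaussian density
$$
\varphi(y)=Z_\varphi^{-1}e^{-|y|^2/2}\chi(y),\qquad \chi(y)=(1-|y|^2/r^2)_+^3 .
$$
With $d\theta$ the uniform probability measure on $\mathbb T$, the tube and background potentials on $\mathbb R^n$ are
$$
V_+(x)=-\log\int_{\mathbb T}\varphi(x-F(\theta))\,d\theta,\qquad
V_-(x)=\frac{|x-F(0)|^2}{2A}+3An .
$$

Adding the two densities would produce curvature of order $n$ where they cross. We use a soft minimum at scale $n$ instead. Let
$$
\rho(u)=\begin{cases}u,&u\le-1,\\ -(1-u)^2/4,&|u|\le1,\\ 0,&1\le u\le\infty.\end{cases}
$$
This function is nondecreasing, has a Lipschitz derivative, and satisfies $\rho(u)\le\min\{0,u\}$. For $(x,z)\in\mathbb R^n\times\mathbb R$, define
$$
U_\pm(x,z)=V_\pm(x)+\tfrac12(z\mp\sqrt n)^2,\qquad \Gamma=V_+-V_-,\qquad \Delta=3+\rho(\Gamma/n-3).
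$$
Thus $\Delta=\Gamma/n$ when $\Gamma\le2n$, and $\Delta=3$ when $\Gamma\ge4n$. The target potential is
$$
V_F(x,z)=U_-(x,z)+n\,\rho\big(\Delta(x)-2z/\sqrt n\big).\tag{3}
$$
It is defined and continuously differentiable for every smooth $F$.

Write $V=V_F$, $\pi\propto e^{-V}$ and $\pi_\pm\propto e^{-U_\pm}$. The law $\pi_-$ is Gaussian. A draw from $\pi_+$ has the form
$$
(F(\Theta)+\eta,\ z),\qquad \Theta\sim\operatorname{Unif}(\mathbb T),\quad \eta\sim\varphi,\quad z\sim\mathcal N(\sqrt n,1),\tag{4}
$$
with the three variables independent.

**Lemma 3 (Regularity).** *On $\mathcal G$, the gradient $\nabla V$ is $CA$-Lipschitz and $|\nabla(V-U_-)|^2\le CAn$, for an absolute constant $C$. Moreover, $\operatorname{TV}(\pi,\pi_+)\le e^{-n}$ and $\pi_-\le e^{4An}\pi$.*

Where (3) blends its two branches, the potential is uniformly concave in $z$. The dynamics therefore leaves the crossing region at a constant rate, whatever the shape of that region in $x$.

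**Lemma 4 (Isoperimetry).** *On $\mathcal G$, $C_{\rm P}=O_A(q^2\log d)$ and $C_{\rm LS}=O_A(q^2d\log d)$.*

Appendices A.4 and A.5 give the proofs.

### 2.4 Hardness Guarantees

To analyze an estimator, we redraw the field at the latent position of the test point. Let $\Theta\sim\operatorname{Unif}(\mathbb T)$ and $\xi\sim\mathcal N(0,A^2\mathrm{Id}_n)$ be independent of each other and of $F$. Set
$$
F^*(\theta)=F(\theta)+K(\theta-\Theta)\,(\xi-F(\Theta)).\tag{5}
$$
Given $\Theta$, the Gaussian field $F-K(\cdot-\Theta)F(\Theta)$ is independent of $F(\Theta)$. Hence $(F,F^*)$ is exchangeable, $F^*$ is independent of $\Theta$, and $F^*(\Theta)=\xi$.

Put $Q_*=\lfloor q^{m/10}\rfloor$ and $\epsilon_0=c_0/(6C_0+12)$. The next lemma says that $Q_*$ queries do not notice the change, even if they depend on all of $F$ and on a rough observation of $\xi$.

**Lemma 5 (Resampling).** *Let $\mathcal F$ be a $\sigma$-field such that $F$ is $\mathcal F$-measurable and $\Theta$ is independent of $(\mathcal F,\xi)$. Suppose the conditional law of $\xi$ given $\mathcal F$ assigns mass at most $e^{-n/16}$ to every ball of radius $4r/\epsilon_0$. Let $x_1,\dots,x_{Q_*}\in\mathbb R^n$ and $\vartheta_0=0,\vartheta_1,\dots,\vartheta_{Q_*+1}\in\mathbb T$ be $\mathcal F$-measurable.*

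*Then, except with probability $\gamma=o(Q_*^{-2})$, we have $F^*(\vartheta_j)=F(\vartheta_j)$ for every $j$, and $V_{F^*}=V_F$ in a neighborhood of every line $\{x_i\}\times\mathbb R$.*

Advice needs a further argument, because advice computed from $F^*$ may differ completely from advice computed from $F$. We replace the best advice by a nearly optimal random choice that is stable under (5).

**Lemma 6 (Failure of localization).** *Draw $F$ conditionally on $\mathcal G$, and then $X\sim\pi$. Consider either of the following observations and radii:*

1. *$Y_t$ with $t\in[A^{5/4},A^{7/4}]$, and $\varsigma^2=(1-\epsilon)\tau n$, where $\tau=A^2t/(A^2+t)$ and $\epsilon\in(0,1)$ is fixed;*
2. *$X_J$, and $\varsigma=r$.*

*An estimator with budget $Q_*$ that is also told $F(0)$ locates the first $n$ coordinates of $X$ within distance $\varsigma$ with probability $o(1)$. The bound is uniform in $t$ and in the estimator.*

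Appendices A.6 and A.7 prove these lemmas. They yield the main result.

**Theorem 1 (Hardness of diffusion scores).** *For every $\delta\in(0,\frac12)$ there are constants $C,t_0,d_0$ with the following property. For $d\ge d_0$ and $q\in[100,\sqrt d]$, there are a fixed Gaussian $\mu_0$ and a random target $\pi$ on $\mathbb R^d$ such that:*

1. *Every realization is $C$-smooth and satisfies*
$$C_{\rm P}\le Cq^2\log d,\qquad C_{\rm LS}\le Cq^2d\log d,\qquad \mu_0\le e^{Cd}\pi.$$
2. *For every realization and every $t\in[t_0,t_0/\delta]$, $\operatorname{mmse}(t)\le\delta td$.*
3. *For every such $t$, every estimator with budget $Q\le\exp\big(\frac{d\log q}{C\log d}\big)$ satisfies*
$$
\mathbb E|\hat X-X|^2\ge(1-\delta)\,td,\qquad
\mathbb E|\hat s-s_t(Y_t)|^2\ge(1-2\delta)\,\frac dt,
$$
*where the expectations include the draw of $\pi$.*

A proof is given in Appendix A.8. The optimal denoiser removes almost all of the noise, yet no estimator within the budget does much better than returning its input. The choices $q=100$ and $q=d^{\epsilon/3}$ give the two regimes stated in the introduction.

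Sampling these targets is easy. Vempala and Wibisono (2019, Theorem 1) show that Langevin Monte Carlo with step $h\le1/(4L^2C_{\rm LS})$ satisfies
$$
\operatorname{KL}(\mu_k\|\pi)\le e^{-hk/C_{\rm LS}}\operatorname{KL}(\mu_0\|\pi)+8hdL^2C_{\rm LS}.
$$
For $q=100$, it therefore reaches total variation error $\varepsilon$ after $\widetilde O(d^3/\varepsilon^2)$ gradient queries, with no samples and no advice.

The same obstruction appears when coordinates are erased.

**Theorem 2 (Hardness of completion).** *Take the target and budget of Theorem 1. If an estimator receives $X_J$ and outputs $\hat X$ with $\hat X_J=X_J$, then*
$$
\mathbb E\,\operatorname{TV}\big(\operatorname{Law}(\hat X\mid\pi),\pi\big)\ge1-\delta .
$$

A proof is given in Appendix A.9. Suppose an autoregressive model $\hat\pi$, in the natural coordinate order, can complete a prefix within this budget. Its completion of a true prefix has a law within $2\operatorname{TV}(\hat\pi,\pi)$ of $\pi$. Hence $\mathbb E\operatorname{TV}(\hat\pi,\pi)\ge(1-\delta)/2$.

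## 3 Limits of Diffusion Sampling

**Error Accumulated across Diffusion Times.** Likelihood-weighted training minimizes
$$
\mathcal L(\hat s)=\frac12\int_0^\infty\mathbb E|\hat s_t-s_t(Y_t)|^2\,dt .
$$
Under the conditions of Girsanov's theorem, this is the KL divergence between the true and the learned reverse processes (Song et al., 2021). It remains linear in the dimension even at very small condition numbers.

**Proposition 1 (Small condition numbers).** *Fix $\delta\in(0,\frac12)$. There is a constant $C$ such that, whenever $C\le b\le d$, some random $C$-smooth target on $\mathbb R^d$ has $C_{\rm P}\le C\log b$ and $C_{\rm LS}\le Cb\log b$, while every family of estimators $(\hat s_t)$ with budget $\exp(b/(C\log b))$ at each time has*
$$
\mathcal L(\hat s)\ge(\tfrac12-\delta)\,d\log(1/\delta).
$$

Appendix A.10 gives the proof. At condition number $\kappa=LC_{\rm P}$ between a large constant and $\log d$, the required budget is thus $\exp(e^{\Omega(\kappa)})$. The choice $b=\log^3d$ rules out polynomial budgets with $C_{\rm P}=O(\log\log d)$ and polylogarithmic $C_{\rm LS}$.

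**Remark 1 (Noise level and scope).** If $t\le1/(2L)$, the posterior potential $V(x)+|x-y|^2/(2t)$ is strongly convex with condition number at most $3$. Log-concave sampling then estimates the score with polynomially many queries. Theorem 1 gives hardness at $t=O(1/L)$, so its noise level is optimal up to a constant.

The results are oracle lower bounds, and they concern the reversal of the heat flow. A process with a different drift, such as Langevin dynamics, can still have the correct terminal law. We do not decide the case in which $LC_{\rm P}$ is bounded by a constant.

# Supplementary Materials

## A Proofs

### A.1 Parameters and Conventions

The bump $\psi$ is fixed. The letters $c,C$ denote absolute constants that may change from line to line, and we take $c_0\le1\le C_0$. We first choose $A$ large in terms of $\delta$, and then $d$ large in terms of $A$. The symbol $o(1)$ refers to $d\to\infty$, uniformly in $q$. In particular,
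$$
Am\log m\le n\le2Am\log m,\qquad q\le m,\qquad r/R=O(A^{-1/2}).
$$

Since $\Lambda\supset q\mathbb Z^m$, a cubic grid gives a $(1/m)$-net $\mathsf N\ni0$ of $\mathbb T$ with
$$
|\mathsf N|\le m^{3m}\le e^{3n/A}.
$$
Every ball of radius $1/m$ therefore has uniform measure at least $e^{-n/2}$. On $\mathcal G$, the field at any point of such a ball differs from its value at the center by at most $C_0R/m\le\sqrt n$.

We also use a small-ball bound. For $G\sim\mathcal N(\mu,\tau\,\mathrm{Id}_N)$ and any point $y$, Anderson's inequality and the lower tail bound for $\chi^2_N$ give
$$
\mathbb P\big(|G-y|^2\le(1-\epsilon)\tau N\big)\le e^{-\epsilon^2N/4}.\tag{6}
$$
For $\epsilon=3/4$ the right side is at most $e^{-N/8}$.

### A.2 Proof of Lemma 1

We use the standard averaging argument for lattices built from codes (Loeliger, 1997). The link between dual distance and Poincaré inequalities on quotients appears in Khot and Naor (2006).

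Choose a prime $p\in[2^m,2^{m+1}]$ and a uniform $a\in\{0,\dots,p-1\}^m$. Let $\Lambda=q\mathbb Z^m+\mathbb Z\,qa/p$.

For $1\le j<p$, the vector $ja$ is uniform modulo $p$. Each coordinate of $jqa/p$ is therefore within distance $3$ of $q\mathbb Z$ with probability at most $6/q+1/p\le7/q$. This happens in all coordinates for some $j$ with probability at most $2^{m+1}(7/q)^m=o(1)$. Outside that event, $\Lambda\cap(-3,3)^m=\{0\}$ and the volume is $q^m/p\ge(q/3)^m$.

The characters of $\mathbb T$ are $e^{2\pi i\langle k,\theta\rangle/q}$, where $k\in\mathbb Z^m$ and $\langle k,a\rangle\equiv0\pmod p$. The number of integer vectors with $|k|^2\le m/10$ is at most
$$
e^{m/5}\Big(\sum_{j\in\mathbb Z}e^{-2j^2}\Big)^m\le1.6^m .
$$
Each nonzero one satisfies the congruence with probability $1/p\le2^{-m}$. So with probability $1-o(1)$ none does. Every nonzero Laplace eigenvalue is then at least $4\pi^2m/(10q^2)\ge m/q^2$. ∎

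### A.3 Proof of Lemma 2

The argument is a Gaussian-field version of manifold embedding by random projection (Baraniuk and Wakin, 2009). The kernel $K$ is smooth and has nonnegative Fourier coefficients, so $F$ exists and is almost surely smooth.

Near zero, $K(\theta)=\mathbb Ee^{i\langle\omega,\theta\rangle}$, where $\omega$ has i.i.d. symmetric coordinates with variance $\beta^2>0$ and all moments finite. Hence $\mathbb E\langle\omega,v\rangle^6\le C$ for unit $v$. By Hölder's inequality, every derivative of order at most three of a coordinate of $F/A$, along unit vectors, has variance at most $C$.

*Upper bounds.* For $j\le2$, consider the Gaussian process
$$
A^{-1}\langle e,D^jF(\theta)[v_1,\dots,v_j]\rangle,
$$
indexed by $\theta$ and unit vectors $e\in\mathbb R^n$, $v_i\in\mathbb R^m$. Its variance is at most $C$. Its canonical metric is at most $C$ times the sum of the distances between corresponding indices. The logarithm of its covering number at scale $\epsilon\le1$ is thus at most
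$$
Cm\log(m/\epsilon)+Cn\log(C/\epsilon)\le Cn\log(C/\epsilon).
$$
Dudley's bound and Gaussian concentration show that the supremum is at most $C_0\sqrt n$ with probability $1-e^{-n}$.

*Nearby points.* For unit $v$, the vector $DF_J(\theta)v$ has law $\mathcal N(0,A^2\beta^2\mathrm{Id})$. Apply (6) over $\mathsf N$ and a $(1/m)$-net of the unit sphere. There are at most $e^{6n/A}$ pairs, and each fails with probability at most $e^{-|J|/8}$. The upper bounds extend the estimate off the nets at a cost of $2C_0R/m$. This gives $|DF_J(\theta)v|\ge c'R$ for all $\theta$ and unit $v$, with $c'$ absolute. Taylor's formula proves the lower bound in (2) when $\operatorname{dist}(\theta,\theta')\le h_0:=c'/C_0$.

*Distant points.* The function $\psi*\psi$ is compactly supported and has a unique, nondegenerate maximum at zero. So $0\le\psi*\psi(u)\le e^{-cu^2}$, and $K(\theta-\theta')\le e^{-c\operatorname{dist}(\theta,\theta')^2}$. For net points at distance at least $h_0/2$, each coordinate of $F_J(\theta)-F_J(\theta')$ therefore has variance at least $cA^2$. Apply (6) to these pairs and extend off the net as before. ∎

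### A.4 Proof of Lemma 3

Let $\ell(x)=\min_\theta|x-F(\theta)|$.

*Size of the tube potential.* Jensen's inequality gives $\frac12(2\pi)^{n/2}\le Z_\varphi\le(2\pi)^{n/2}$. Also $\chi\ge(3/4)^3$ on $\{|y|\le r/2\}$. Bound the integral defining $V_+$ above by its largest integrand, and below by its part over a ball of radius $1/m$. This gives
$$
V_+\ge\ell^2/2\ \text{ everywhere},\qquad V_+\le\ell^2+3n\ \text{ where }\ell\le r/4.\tag{7}
$$

Suppose $\Gamma(x)\le4n$. Since $|x-F(0)|\le\ell+2C_0R$, (7) yields
$$
\ell^2/2\le\ell^2/A+4C_0^2An+4An,
$$
and so $\ell(x)\le r/5$. Thus $\Delta=3$ on the open set $\{\ell>r/5\}$. It remains to control derivatives on the open set $\{\ell<r/4\}$.

*Derivatives of the tube potential.* Fix $\theta_0$ and consider $x$ with $|x-F(\theta_0)|<r/4$. By (2), every $\theta$ with $|x-F(\theta)|<r$ lies in the Euclidean ball $B$ of radius $2r/(c_0R)<1$ about $\theta_0$.

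On $B$, put $y=x-F(\theta)$, so that $|y|\le Cr$. Letting $\theta'\to\theta$ in (2) gives $|DF\,v|\ge c_0R|v|$. Therefore
$$
\nabla_\theta^2\,\tfrac12|y|^2\succeq(c_0^2R^2-CRr)\,\mathrm{Id}\succeq\tfrac12c_0^2R^2\,\mathrm{Id}.
$$
Let $\mu_x$ be the probability measure on $B$ proportional to $e^{-|y|^2/2}d\theta$, with normalizer $N(x)$. The Brascamp–Lieb inequality gives
$$
\Sigma:=\operatorname{Cov}_{\mu_x}(y)\preceq2(C_0/c_0)^2\,\mathrm{Id}.
$$
The ball of radius $1/m$ about $\theta_0$ shows that $N(x)\ge e^{-r^2/16-3n/2}$. Hence $\mu_x(|y|>r/2)\le e^{-r^2/16+3n/2}\le\frac12$, and $w(x):=\mathbb E_{\mu_x}\chi(y)\ge\frac15$.

Now $e^{-V_+}=Nw/Z_\varphi$. With $\tilde y=y-\mathbb E_{\mu_x}y$, differentiation in $x$ gives
$$
\nabla\log N=-\mathbb E_{\mu_x}y,\qquad\nabla^2\log N=\Sigma-\mathrm{Id},\qquad\nabla w=\mathbb E_{\mu_x}[\nabla\chi-\chi\tilde y],
$$
$$
\nabla^2w=\mathbb E_{\mu_x}\big[\nabla^2\chi-\tilde y\nabla\chi^\top-\nabla\chi\,\tilde y^\top+\chi(\tilde y\tilde y^\top-\Sigma)\big].
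$$
The function $\chi$ and its first two derivatives are bounded by $C$. It follows that $|\nabla V_+|\le Cr$ and $\|\nabla^2V_+\|\le C$. On the same set, $|\nabla V_-|\le C\sqrt n$.

*Smoothness of $V$.* Since $0\le\rho'\le1$ and $\rho'$ is $\frac12$-Lipschitz, these bounds show that $n|\nabla\Delta|^2\le CA$ and that $n\nabla\Delta$ is $CA$-Lipschitz on $\mathbb R^n$. Put $u=\Delta-2z/\sqrt n$. Then
$$
\nabla(V-U_-)=n\rho'(u)\nabla u,\qquad n|\nabla u|^2\le CA .
$$
Both gradient claims follow.

*Mass.* From $\rho(u)\le\min\{0,u\}$ and $n\Delta\le\Gamma$, we obtain
$$
V\le\min\{U_+,U_-\}.\tag{8}
$$
If $u>-1$, then $V\ge U_--n$. If $u\le-1$, then
$$
V=V_-+n\Delta+\tfrac12(z-\sqrt n)^2.\tag{9}
$$
In the latter case, either $\Gamma\le2n$ and $V=U_+$, or $\Delta\ge2$. Therefore
$$
0\le e^{-V}-e^{-U_+}\le e^{n-U_-}+e^{-V_--(z-\sqrt n)^2/2}.\tag{10}
$$
The normalizers of $\pi_\pm$ are $Z_+=\sqrt{2\pi}$ and $Z_-=\sqrt{2\pi}(2\pi A)^{n/2}e^{-3An}\le e^{-2An}$. The right side of (10) has mass $(e^n+1)Z_-\le e^{-n}$, which proves the total variation bound. Finally, (8) gives $\pi_-/\pi\le Z_-^{-1}\int e^{-V}\le e^{4An}$. ∎

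### A.5 Proof of Lemma 4

Let $f$ be smooth and compactly supported, and put $\mathcal E=\int|\nabla f|^2e^{-V}$.

*The two pieces.* The density $\varphi$ is $1$-strongly log-concave, so its Poincaré constant is at most $1$. By (4), tensorization and Lemma 1, $\pi_+$ has Poincaré constant at most $1+C_0^2R^2q^2/m$. The constant of $\pi_-$ is $A$. Both are at most $C_*:=CA^3q^2\log m$. Writing $f_\pm=\mathbb E_{\pi_\pm}f$ and using (8),
$$
\int(f-f_\pm)^2e^{-U_\pm}\le C_*\mathcal E .
$$

*Their overlap.* The set $S=\{|x-F(0)|^2\le2An,\ z\ge-2\sqrt n\}$ has $\pi_-(S)\ge\frac12$. On $S$, (7) gives
$$
U_+-U_-=\Gamma-2\sqrt n\,z\le(2An+3n)-3An+4n\le0 .
$$
Hence
$$
\tfrac12Z_-(f_+-f_-)^2\le2\int_S(f-f_+)^2e^{-U_+}+2\int_S(f-f_-)^2e^{-U_-}\le4C_*\mathcal E .
$$
For $g=f-f_+$, we conclude that
$$
\int g^2(e^{-U_+}+e^{-U_-})\le10C_*\mathcal E.\tag{11}
$$

*The crossing region.* We use a one-dimensional form of the Lyapunov method (Bakry et al., 2008). Expand $\int(\partial_zg-\frac12g\,\partial_zV)^2e^{-V}\ge0$ and integrate by parts in $z$. This gives
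$$
\mathcal E\ge\int g^2\,\mathcal W\,e^{-V},\qquad \mathcal W=\tfrac14(\partial_zV)^2-\tfrac12\partial_z^2V .
$$
With $u=\Delta-2z/\sqrt n$, there are three cases.

- If $|u|<1$, then $\partial_z^2V=1+4\rho''(u)=-1$, so $\mathcal W\ge\frac12$.
- If $u>1$, then $V=U_-$ and $\mathcal W\ge-\frac12$.
- If $u<-1$, then (9) gives $\mathcal W=\frac14(z-\sqrt n)^2-\frac12$. This is at least $\frac12$ unless $|z-\sqrt n|<2$. In that event $\Delta<1+4/\sqrt n<2$, so $V=U_+$.

Thus $\mathcal We^{-V}\ge\frac12e^{-V}-e^{-U_+}-e^{-U_-}$ almost everywhere. Together with (11), this gives $\int g^2e^{-V}\le(2+20C_*)\mathcal E$. Hence $C_{\rm P}\le2+20C_*$.

*Log-Sobolev constant.* We follow the perturbation argument of Aida and Shigekawa (1994). The function $h=V-U_-$ is $M$-Lipschitz with $M^2\le CAn$, and $\pi_-$ has log-Sobolev constant $A$. Normalize $\mathbb E_\pi f^2=1$ and put $\tilde f=f\sqrt{d\pi/d\pi_-}$. The entropy variational inequality and Gaussian concentration give
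$$
\begin{aligned}
\operatorname{Ent}_\pi f^2&=\operatorname{Ent}_{\pi_-}\tilde f^2+\mathbb E_{\pi_-}[\tilde f^2h]+\log\mathbb E_{\pi_-}e^{-h}\\
&\le2\operatorname{Ent}_{\pi_-}\tilde f^2+AM^2\\
&\le8A\,\mathbb E_\pi|\nabla f|^2+3AM^2 .
\end{aligned}
$$
An inequality $\operatorname{Ent}f^2\le2a\,\mathbb E|\nabla f|^2+b\,\mathbb Ef^2$ implies $C_{\rm LS}\le a+(b/2+1)C_{\rm P}$ (Bakry et al., 2014, Proposition 5.1.3). This proves the second bound. ∎

### A.6 Proof of Lemma 5

For each $i$, let $\theta_i\in\mathsf N$ minimize $|F(\theta)-x_i|$, with ties broken by a fixed order. These points are $\mathcal F$-measurable. We exclude three events.

**(a)** One of $F,F^*$ violates (2), or $|\xi|>2R$. This has probability at most $3e^{-cn}$.

**(b)** $\Theta$ lies within $\ell^\infty$-distance $2$ of some $\theta_i$ or $\vartheta_j$. Since $\Theta$ is independent of $\mathcal F$, Lemma 1 bounds the probability by $(2Q_*+2)(12/q)^m$.

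**(c)** For some $i$ and some $\theta\in\mathsf N$ with $K(\theta-\Theta)\ge\epsilon_0/2$, we have $|F^*(\theta)-x_i|\le2r$. Given $\mathcal F$ and $\Theta$, each such event confines $\xi$ to a ball of radius $4r/\epsilon_0$, by (5). The total probability is at most $Q_*|\mathsf N|e^{-n/16}$.

Let $\gamma$ be the sum of these bounds. We have $Q_*\le e^{n/(10A)}$ and
$$
Q_*^3(12/q)^m\le(12q^{-0.7})^m\le2^{-m}.
$$
Hence $Q_*^2\gamma=o(1)$.

Suppose that none of the three events occurs. The fields agree outside the compact box $\mathcal B=\Theta+[-1,1]^m$, and so they agree at every $\vartheta_j$. We claim that, for each $i$ and each $\theta\in\mathcal B$, both $F(\theta)$ and $F^*(\theta)$ are farther than $r$ from $x_i$.

By (b), $\operatorname{dist}(\theta,\theta_i)\ge1$. The choice of $\theta_i$ and (2) then give
$$
c_0R\le|F(\theta)-F(\theta_i)|\le2|F(\theta)-x_i|+\sqrt n .
$$
Thus $|F(\theta)-x_i|\ge c_0R/3>r$. For $F^*$ there are two cases.

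- If $K(\theta-\Theta)\le\epsilon_0$, then $|F^*(\theta)-F(\theta)|\le\epsilon_0(C_0+2)R=c_0R/6$. So $|F^*(\theta)-x_i|\ge c_0R/6>r$.
- If $K(\theta-\Theta)>\epsilon_0$, let $\theta'$ be a nearest net point. Since $K$ is $\beta$-Lipschitz, $K(\theta'-\Theta)\ge\epsilon_0/2$. By (c), $|F^*(\theta)-x_i|>2r-\sqrt n>r$.

This proves the claim. The density $\varphi$ vanishes outside the ball of radius $r$, so $\mathcal B$ contributes to neither tube density near $x_i$. Since also $F^*(0)=F(0)$, the potentials (3) agree near $\{x_i\}\times\mathbb R$. ∎

### A.7 Proof of Lemma 6

The statement is a continuous analogue of the hardness of inverting a random permutation with advice (Gennaro and Trevisan, 2000). We handle the advice through the exponential mechanism and its stability (McSherry and Talwar, 2007; Raginsky et al., 2016).

For an advice string $\alpha$ and any smooth field $F$, let $P_\alpha(F)$ be the probability of localization when the oracle is $V_F$ and both the samples and the test point are generated by (4). On $\mathcal G$, replacing $\pi$ by $\pi_+$ changes the success probability by at most $(Q_*+1)e^{-n}$. Also $\mathbb P(\mathcal G)\ge\frac12$. It therefore suffices to prove, for the unconditioned field, that
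$$
\mathbb E\max_\alpha P_\alpha(F)=o(1).
$$

*Step 1: randomize the advice.* Put $\lambda=Q_*^2$, and let $g_F(\alpha)\propto e^{\lambda P_\alpha(F)}$ be a distribution on the $2^{Q_*}$ strings. Writing $H$ for Shannon entropy,
$$
\lambda\max_\alpha P_\alpha\le\log\sum_\alpha e^{\lambda P_\alpha}=\lambda\sum_\alpha g_F(\alpha)P_\alpha+H(g_F).
$$
Since $H(g_F)\le Q_*$,
$$
\max_\alpha P_\alpha(F)\le\sum_\alpha g_F(\alpha)P_\alpha(F)+1/Q_*.\tag{12}
$$

*Step 2: the randomized advice is stable.* Draw $\alpha\sim g_F$ and run the experiment on $F$, with all latent variables and seeds independent of $(\Theta,\xi)$. Let $\mathcal F$ be generated by $F$, $\alpha$ and these variables. Then $\xi$ is independent of $\mathcal F$, so (6) verifies the hypothesis of Lemma 5.

Apply that lemma to the queries of the run and to the latent positions of its samples and test point. With probability at least $1-\gamma$, the run on $F^*$ with the same advice and the same randomness has the same inputs and the same test point. By induction on the queries, it also has the same answers and output. Therefore
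$$
\mathbb E\sum_\alpha g_F(\alpha)\big(P_\alpha(F)-P_\alpha(F^*)\big)\le\gamma .
$$
The normalizing constants cancel in the symmetrized divergence:
$$
\operatorname{KL}(g_F\|g_{F^*})+\operatorname{KL}(g_{F^*}\|g_F)=\lambda\sum_\alpha\big(g_F(\alpha)-g_{F^*}(\alpha)\big)\big(P_\alpha(F)-P_\alpha(F^*)\big).
$$
Because $(F,F^*)$ is exchangeable, the expectation of the right side is at most $2\lambda\gamma$. Pinsker's inequality now gives
$$
\mathbb E\operatorname{TV}(g_F,g_{F^*})\le\sqrt{\lambda\gamma}=o(1).\tag{13}
$$

*Step 3: detach the test point from the field.* Let the test point be $X=(\xi+\eta,z)$, with $\eta$ and $z$ as in (4), and let $Y$ be its observation. Since $\xi=F^*(\Theta)$ and $\Theta$ is independent of $F^*$, this is a valid test point for $F^*$. The run on $F^*$ with advice drawn from $g_{F^*}$ therefore succeeds with probability
$$
P:=\mathbb E\sum_\alpha g_F(\alpha)P_\alpha(F).
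$$

We make two changes. First, draw the advice from $g_F$. By (13), this alters the success probability by $o(1)$. Second, keep $X$ and $Y$, but generate the samples, the oracle answers and the value at $0$ from $F$. Call the result the detached run.

Let $\mathcal F$ be generated by $F,Y,\eta,z$, the advice, the seed, and the latent variables of the samples. The detached run is $\mathcal F$-measurable, and $\Theta$ is independent of $(\mathcal F,\xi)$. The conditional law of $\xi$ given $\mathcal F$ is as follows.

- In case 1, it is Gaussian with covariance $\tau\,\mathrm{Id}_n$, where $\tau\ge A^{5/4}/2$.
- In case 2, its at least $n/2$ coordinates outside $J$ remain independent $\mathcal N(0,A^2)$ variables.

Since $(4r/\epsilon_0)^2\le CAn$, (6) verifies the hypothesis of Lemma 5 in both cases. The second change therefore alters the output with probability at most $\gamma$.

Success of the detached run confines $\xi$ to an $\mathcal F$-measurable ball of radius $\varsigma$. By (6), this has probability at most $e^{-\epsilon^2n/4}$ in case 1 and $e^{-n/16}$ in case 2. Hence $P=o(1)$, and (12) completes the proof. ∎

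### A.8 Proof of Theorem 1

Draw $F$ conditionally on $\mathcal G$ and translate the target by $-(F(0),0)$. This turns $\pi_-$ into a fixed Gaussian $\mu_0$. An estimator for the translated target gives one for the original target that knows $F(0)$, so we keep the original coordinates.

Take $t_0=A^{5/4}$ with $A\ge\delta^{-2}$, so that $[t_0,t_0/\delta]\subset[A^{5/4},A^{7/4}]$. Part 1 follows from Lemmas 3 and 4.

*Part 2.* Let $\bar X$ be a point of $F(\mathsf N)\times\{\sqrt n\}$ nearest to $X$. The Poincaré inequality for $\varphi$ gives $\mathbb E|\eta|^2\le n$. Under $\pi_+$, therefore,
$$
\mathbb E|X-\bar X|^2\le\mathbb E(|\eta|+\sqrt n)^2+1\le4n+1 .
$$
For the excess density in (10), compare with the point $(F(0),\sqrt n)$. Its contribution is at most $(e^n+1)Z_-(An+4n+1)\le1$. Thus $\mathbb E_\pi|X-\bar X|^2\le5n$.

The integrated de Bruijn identity, in its I-MMSE form (Guo et al., 2005), states that
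$$
I(X;Y_t)=\frac12\int_t^\infty\frac{\operatorname{mmse}(u)}{u^2}\,du .
$$
Since $\operatorname{mmse}$ is nondecreasing, the right side is at least $\operatorname{mmse}(t)/(2t)$. On the other hand,
$$
I(X;Y_t)\le H(\bar X)+I(X;Y_t\mid\bar X)\le\frac{3n}{A}+\frac{5n}{2t}.
$$
The last step compares $\mathcal N(X,t\,\mathrm{Id})$ with $\mathcal N(\bar X,t\,\mathrm{Id})$. As $t\ge A$, we obtain $\operatorname{mmse}(t)\le11tn/A\le\delta td$.

*Part 3.* Since $m\ge d/(3A\log d)$, the stated budget is at most $Q_*$ once the constant in the theorem is large. Lemma 6 with $\epsilon=\delta/4$ gives
$$
\mathbb E|\hat X-X|^2\ge(1-o(1))\Big(1-\frac\delta4\Big)\frac{tn}{1+A^{-1/4}}\ge(1-\delta)td .
$$
The score bound follows from (1) and part 2. ∎

### A.9 Proof of Theorem 2

Let $\mathcal S=\{(x,z):\ell(x)\le2\sqrt n\}$. The density $\varphi$ is at most twice the standard Gaussian density. With Lemma 3, this gives $\pi(\mathcal S)=1-o(1)$.

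Suppose that $X=(x,z)$ and $\hat X=(\hat x,\hat z)$ both lie in $\mathcal S$, with nearest latent points $\theta$ and $\hat\theta$. Since $x_J=\hat x_J$, we have $|F_J(\theta)-F_J(\hat\theta)|\le4\sqrt n$. By (2),
$$
|x-\hat x|\le4\sqrt n+2C_0R\min\{1,\operatorname{dist}(\theta,\hat\theta)\}\le(4+8C_0/c_0)\sqrt n\le r .
$$
Case 2 of Lemma 6 shows that this has probability $o(1)$. Hence $\mathbb P(\hat X\in\mathcal S)=o(1)$, and the set $\mathcal S$ witnesses the total variation bound. ∎

### A.10 Proof of Proposition 1

Split the $d$ coordinates into blocks with sizes in $[b,2b)$. On each block, draw an independent target from Theorem 1 with $q=100$, and take the product. Smoothness and both functional inequalities tensorize, which gives the stated constants.

The score of the product is the concatenation of the block scores. Fix one block and condition on the targets in all the others. An estimator for the product then gives an estimator for that block with the same budget, because the remaining observations, samples and oracle answers can be simulated for free.

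Apply Theorem 1 to each block and sum. For every $t\in[t_0,t_0/\delta]$,
$$
\mathbb E|\hat s_t-s_t(Y_t)|^2\ge(1-2\delta)\,d/t .
$$
Integrating over this window proves the claim. ∎
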